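\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rmrk}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Emin}{E_{\min}(\mathcal{D})}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bS}{\boldsymbol{\Sigma}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}

\begin{document}

\title{Robust Gaussian Joint Source-Channel Coding with a Staircase Profile: The Exact Minimum Energy of Two Well-Separated Steps}
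\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian source is sent with unlimited bandwidth over a Gaussian channel whose noise variance is unknown to the transmitter. A staircase profile demands distortion at most $1/a_k$ whenever this variance is at most $N_k$. For two steps, with $s=\log a_1$, we prove that the minimum energy is
\[
N_1s+N_2\log^+\frac{a_2(1+s)}{a_1(1+sN_1/N_2)},
\]
provided that $N_1/N_2\ge c(1+s)^{24}$. The constant $c$ depends only on a positive lower bound for $s$, and $a_2$ is arbitrary. For the geometric staircase $N_k=\gamma^{-k}$, $a_k=\lambda^k$, the same condition reduces the gap between Baniasadi's closed-form bounds from $\log4/(\gamma-1)$ to $\log2/(\gamma^2(\gamma-1))$. The gap closes when $\gamma$ exceeds an absolute constant and $\gamma\ge\lambda+\lambda/(1+2\log\lambda)$.
\end{abstract}

\section{Introduction}

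A battery-powered transmitter often has ample bandwidth but knows little about its channel. If the noise variance $N$ were known, separate source and channel coding would deliver a unit-variance Gaussian source at the optimal distortion $\exp(-E/N)$, where $E$ is the energy per source symbol \cite{Jain}. When only the receiver knows $N$, one can prescribe a distortion $\mathcal D(N)$ for each $N$ and ask for the least energy that meets all these demands together.

K\"oken and Tuncel \cite{KT} posed this problem and solved it for inversely linear profiles. Bounds for the square-law profile were obtained in \cite{KT,BT,LK}. Baniasadi \cite{Ban} gave lower and upper bounds for two kinds of staircase, the infinite geometric one and the general one with two steps; see also \cite{BKT}. The two-step problem is the infinite-bandwidth form of broadcasting a Gaussian source with bandwidth expansion \cite{RFZ}.

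We solve the two-step problem when the ratio of the noise levels exceeds a threshold that is polylogarithmic in the first fidelity $a_1$, for $a_1$ bounded away from $1$ (Theorem~\ref{th:two}). The result covers arbitrarily high energy-to-noise ratios at both receivers, and it includes the range in which neither receiver operates at its Shannon limit. Under the same separation condition we determine the energy of the geometric staircase to within $O(\gamma^{-3})$. For large $\gamma$ and $\gamma\ge\lambda+\lambda/(1+2\log\lambda)$ we determine it exactly (Theorem~\ref{th:geo}). The constants in the thresholds are not computed. The main work is the converse, Lemma~\ref{lem:key}.

Section~II fixes notation. Section~III recalls earlier bounds and the tools we borrow. Section~IV contains the results and their proofs, and Section~V lists what remains open.

\section{Notation and Preliminaries}

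The source is $X\sim\mathcal N(0,\bI_n)$. An encoder maps it to $U=U(X)\in\mathbb R^m$, and the receiver sees $U$ in white Gaussian noise of variance $N$. Logarithms are natural, and $\log^+=\max(\log,0)$. For random vectors and matrices of any size we write
\[
\ip{f}{g}=\tfrac1n\E[f^{T}g],\qquad \Tr\bT=\tfrac1n\E[\operatorname{trace}\bT],\qquad \ip{\bT}{\bT'}=\Tr(\bT^T\bT'),
\]
and $\|\cdot\|$ denotes the corresponding norms. The energy of the encoder is $E=\|U\|^2$. Mutual information is normalized as $\I=\frac2nI$, and $\KL$ is $\frac2n$ times relative entropy, averaged over any conditioning.

\begin{defn}\label{def}
The minimum energy $\Emin$ of a profile $\mathcal D$ is the infimum of all $E_0$ with the following property. For each $\epsilon>0$ there are $n$, $m$ and an encoder of energy at most $E_0+\epsilon$ whose minimum mean square error (MMSE) per symbol is at most $\mathcal D(N)+\epsilon$ for every $N>0$.
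\end{defn}

As in \cite{KT}, $Q=1/N$ is the channel quality and the reciprocal of distortion is fidelity. A $K$-step staircase is given by $0<Q_1<Q_2<\cdots$ and $1<a_1<a_2<\cdots$. It demands fidelity at least $a_k$ whenever $Q\ge Q_k=1/N_k$.

For a fixed encoder, let $D(Q)$ be the MMSE at quality $Q$, and let $\Psi(Q)$ be the normalized information between $X$ and the channel output. Then
\begin{equation}\label{eq:basic}
-\log D(Q)\le\Psi(Q)\le QE .
\end{equation}
Setting $U$ to zero when it is very large does not increase $E$, and changes $D(Q)$ by an arbitrarily small amount, uniformly in $Q$. We therefore take all encoders to be bounded.

\section{Previous Work}

\subsection{Bounds for Staircase Profiles}

The lower bounds of \cite{KT,Ban} specialize the broadcast converses of Reznic, Feder and Zamir \cite{RFZ} and of Tian, Diggavi and Shamai \cite{TDS}. For $Q_k=\gamma^k$ and $a_k=\lambda^k$, it is shown in \cite{Ban} that
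\begin{equation}\label{eq:old}
\frac{\log(\lambda/4)}{\gamma-1}\le\Emin\le\frac{\log\lambda}{\gamma-1},
\end{equation}
and for $K=2$ that
\begin{equation}\label{eq:old2}
\Emin\ge\sup_{\tau\ge0}\Big[N_1\log\frac{1+\tau}{1/a_1+\tau}+N_2\log\frac{1+a_2\tau}{1+\tau}\Big].
\end{equation}
The upper bounds there use digital layers, with or without one uncoded layer.

Our scheme sends quantization errors in analog form, as in \cite{MP,BT}. It conveys each quantization index only through the position of the analog block. This draws on orthogonal signaling \cite{Verdu}, hybrid coding \cite{MLK}, and the analog pulse position modulation used in \cite{LK}. Our converse uses an auxiliary noisy observation of the source, as \cite{RFZ} does. Varying its strength as a second coordinate, and drawing a second sample from the posterior, are standard devices in Bayesian inference \cite{BM}.

\subsection{Tools}

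Besides the Gaussian rate-distortion and maximum-entropy bounds, we use the following facts.

\begin{itemize}
\item[(T1)] \cite{GSV,PP} Let $V_1,V_2$ be functions of $X$ with all moments finite, observed in independent Gaussian noises at qualities $t_1,t_2$. Let $\bC_{ij}$ be their posterior cross-covariances. The normalized information about $X$ has first derivatives $\Tr\bC_{ii}$ and second derivatives $-\|\bC_{ij}\|^2$, and is jointly concave in $(t_1,t_2)$. Also, if $Y=U+W$ with $W$ standard Gaussian, the Jacobian of $y\mapsto\E[f(X)|Y=y]$ is $\Cov(f,U|Y=y)$.

\item[(T2)] \cite{BGL} Let $Z$ be standard Gaussian and independent of $Y$, and let $0\le\alpha\le1$. Then $\KL(\sqrt\alpha Y+\sqrt{1-\alpha}Z\,\|\,Z)\le\alpha\KL(Y\|Z)$.

\item[(T3)] \cite{Tal} A random vector $Y$ can be coupled with $\Xi\sim\mathcal N(0,\sigma^2\bI)$ so that $\|Y-\Xi\|^2\le\sigma^2\KL(Y\|\Xi)$.

\item[(T4)] \cite{Jan} A square-integrable function of a Gaussian process splits into orthogonal Hermite components of degrees $0,1,2,\dots$. Let $W,W'$ be independent standard Gaussian vectors. A component of degree $j$ in $\sqrt{1-\alpha}W+\sqrt\alpha W'$ has a fraction $\binom ji\alpha^i(1-\alpha)^{j-i}$ of its squared norm in degree $i$ with respect to $W'$.

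\item[(T5)] (Soft covering \cite{Cuff}) Draw $\lceil\exp(nR)\rceil$ independent $\mathcal N(0,\sigma_1^2\bI_n)$ codewords, where $R>\frac12\log(1+\sigma_1^2/\sigma_2^2)$. Add $\mathcal N(0,\sigma_2^2\bI_n)$ noise to a uniformly chosen one. The expected total variation distance between the resulting law, given the codebook, and $\mathcal N(0,(\sigma_1^2+\sigma_2^2)\bI_n)$ tends to zero.
\end{itemize}

\section{Analysis for Staircase Profiles}

We treat the geometric staircase first and then $K=2$. Both cases rest on Lemma~\ref{lem:key}, which is proved in Section~\ref{sec:key}.

\subsection{$Q_k=\gamma^k$, $a_k=\lambda^k$ and $K=\infty$}

Let $\gamma,\lambda>1$ and put
\[
s=\log\lambda,\qquad L_0=\log^+\frac\lambda\gamma,\qquad L_1=\log^+\frac{\lambda(1+s)}{1+s\gamma}.
\]
Then $L_0\le L_1$, and $L_1=0$ exactly when $\gamma\ge\lambda+(\lambda-1)/s$. In particular, $\gamma\ge5$ and $L_1>0$ force $s>1$.

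\subsubsection{Lower Bound for $\Emin$}

The next two lemmas hold for every bounded encoder and do not refer to a profile.

\begin{lemma}\label{lem:chord}
If $Q<Q'$, $a\ge1$ and $D(Q)\le1/a$, then
\[
\frac{\Psi(Q)-\log a}{Q}\ge\frac{\Psi(Q')-\log\big(1+(a-1)Q'/Q\big)}{Q'} .
\]
\end{lemma}

\begin{IEEEproof}
Put $\theta=Q/Q'$ and $b=(a-1)/\theta$. Apply the concavity in (T1) to the pair $(U,X)$ on the segment from $(0,b)$ to $(Q',0)$. At the point $(Q,(1-\theta)b)$, bound the information in the second observation by maximum entropy. This gives
\[
\Psi(Q)+\log\big(1+(1-\theta)b/a\big)\ge\theta\Psi(Q')+(1-\theta)\log(1+b).
\]
The claim follows because $1+(1-\theta)b/a=(1+b)/a$.
\end{IEEEproof}

\begin{lemma}\label{lem:key}
For every $s_0>0$ there is a constant $c(s_0)$ with the following property. If $s\ge s_0$, $\gamma\ge c(s_0)(1+s)^{24}$ and $D(Q)\le\exp(-s)$, then
\[
E\ge\frac sQ+\frac1{\gamma Q}\Big[\Psi(\gamma Q)-s-\log\frac{1+s\gamma}{1+s}\Big].
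\]
\end{lemma}

\begin{theorem}\label{th:low}
For all $\gamma,\lambda>1$,
\begin{equation}\label{eq:low0}
\Emin\ge\frac s\gamma+\frac{L_0}{\gamma(\gamma-1)} .
\end{equation}
There is an absolute constant $c_0\ge5$ such that, if $\gamma\ge c_0(1+s)^{24}$, then
\begin{equation}\label{eq:low1}
\Emin\ge\frac s\gamma+\frac{L_1}{\gamma^2}+\frac{L_0}{\gamma^2(\gamma-1)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Suppose an encoder meets the first $K\ge2$ demands, and put $x_k=(\Psi(Q_k)-\log a_k)/Q_k$. By \eqref{eq:basic}, $x_k\ge0$ and $E\ge s/\gamma+x_1$. Lemma~\ref{lem:chord} gives $x_{k-1}\ge x_k+\gamma^{-k}\log(\lambda/\gamma)$. Hence $x_j\ge L_0\sum_{j<k\le K}\gamma^{-k}$, and the case $j=1$ leads to \eqref{eq:low0}.

If $L_1=0$, then \eqref{eq:low1} is \eqref{eq:low0}. Otherwise $s>1$, and Lemma~\ref{lem:key} with $s_0=1/2$ gives $E\ge s/\gamma+L_1/\gamma^2+x_2$. For fixed $K$ all these inequalities are continuous in the $a_k$, so the slack $\epsilon$ of Definition~\ref{def} can be sent to zero. Then let $K\to\infty$.
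\end{IEEEproof}

Since $(\log\gamma)/\gamma<\log4$, already \eqref{eq:low0} exceeds the lower bound in \eqref{eq:old} for all parameters.

\subsubsection{Upper Bound for $\Emin$}

For an arbitrary staircase, define lines $F_k(Q)=\beta_k+A_kQ$ by $\beta_0=1$, $A_0=0$ and
\begin{equation}\label{eq:rec}
\ell_k=\log^+\frac{a_k}{F_{k-1}(Q_k)},\qquad
\beta_k=\frac{\exp(\ell_k)F_{k-1}(Q_k)-A_{k-1}Q_k}{1+\ell_k},\qquad
A_k=A_{k-1}+\frac{\ell_k\beta_k}{Q_k}.
\end{equation}
Thus $F_k(Q_k)=\exp(\ell_k)F_{k-1}(Q_k)\ge a_k$.

\begin{lemma}\label{lem:ach}
Every finite staircase, and every infinite one with $a_k\to\infty$, satisfies $\Emin\le\sum_k\ell_k/Q_k$.
\end{lemma}

\begin{IEEEproof}
Because of the slack $\epsilon$, it suffices to meet finitely many demands. Steps with $\ell_k=0$ leave the line unchanged and need no layer, so assume that all $\ell_k>0$. Then $\beta_k\ge\beta_{k-1}\exp(\ell_k)/(1+\ell_k)>\beta_{k-1}$.

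Fix $\eta>0$. Codebook $k$ consists of independent words $c_k(j)\sim\mathcal N(0,(\beta_{k-1}^{-1}-\beta_k^{-1})\bI_n)$ and has rate $\frac12\log(\beta_k/\beta_{k-1})+\eta Q_k/4$. We first analyze an auxiliary model. In it the indices $j_k$ are independent and uniform, $R_K\sim\mathcal N(0,\beta_K^{-1}\bI_n)$ is independent of them and of the codebooks, $R_{k-1}=c_k(j_k)+R_k$, and $X=R_0$.

In layer $k$, reserve $2n$ channel coordinates for each index. Block $j_k$ carries $\sqrt{A_k-A_{k-1}}\,R_k$ followed by $n$ copies of $\sqrt\eta$. All other blocks carry zero. The energy of the layer concentrates at $\ell_k/Q_k+\eta$.

Consider quality $Q=Q_k$. By induction the receiver knows $j_1,\dots,j_{k-1}$, since it can simulate the noisier channels. From their blocks it forms $T=\sqrt{A_{k-1}Q}\,R_{k-1}+Z$ with $Z$ standard Gaussian. Let $O_j$ be block $j$ of layer $k$, scaled to unit noise. For $j=j_k$, the triple $(c_k(j),T,O_j)$ is i.i.d.\ with some law $P$. For $j\ne j_k$, it is i.i.d.\ with law $P_c\times P_T\times\mathcal N(0,\bI_2)$. Twice the relative entropy of the first law from the second is
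\[
\log\frac{1+A_{k-1}Q/\beta_{k-1}}{1+A_{k-1}Q/\beta_k}+\ell_k+\eta Q-\log\frac{\beta_k+A_kQ}{\beta_k+A_{k-1}Q}
=\log\frac{\beta_k}{\beta_{k-1}}+\eta Q .
\]
This exceeds twice the rate. By the law of large numbers and the union bound, a likelihood-ratio threshold test finds $j_k$ with probability tending to one. The first $k$ active blocks then amount to an observation of $R_k$ at quality $A_kQ$. The error of the linear estimate concentrates at $1/F_k(Q_k)$.

For the true source, draw the indices from their conditional law given $X$ and the codebooks in the auxiliary model. This is the likelihood encoder of \cite{SCP}. Applying (T5) to layers $K,\dots,1$ shows that the two models differ by $o(1)$ in total variation. So the energy and all the squared errors are within $\eta$ of their targets with probability $1-o(1)$. Fix codebooks and encoder randomness for which this remains true. Send zero when the energy target is exceeded by more than $\eta$, and project the estimates on the ball of radius $2\sqrt n$. The exceptional event then contributes $o(1)$ to each distortion. Let $\eta\to0$.
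\end{IEEEproof}

\begin{theorem}\label{th:up}
If $\gamma\ge5$, then
\[
\Emin\le\frac s\gamma+\frac{L_1}{\gamma^2}+\frac{\log^+(2\lambda/\gamma)}{\gamma^2(\gamma-1)} .
\]
The last term can be omitted if, in addition, $\gamma\ge\lambda+\lambda/(1+2s)$.
\end{theorem}

\begin{IEEEproof}
In \eqref{eq:rec} we have $\ell_1=s$ and $\ell_2=L_1$. Each sequence $j\mapsto F_k(\gamma^j)$ is log-convex. Hence if $\ell_k>0$ and $\ell_{k+1}=0$, all later $\ell_j$ vanish. This settles the case $L_1=0$, so assume $L_1>0$, and hence $s>1$.

Put $z_k=\beta_k/F_k(Q_k)$, so that $z_1=1/(1+s)\le1/2$. Suppose $z_{k-1}\le1/2$. Then $F_{k-1}(Q_k)\ge\gamma a_{k-1}/2$, which gives $\ell_k\le\log^+(2\lambda/\gamma)$. Moreover,
\[
z_k\le\frac{1-\exp(-\ell_k)}{1+\ell_k}+\frac{\beta_{k-1}}{F_{k-1}(Q_k)}\le\frac13+\frac1{1+\gamma}\le\frac12 .
\]
Lemma~\ref{lem:ach} now gives the first claim.

For the second, put $q=1/(1+s)$, $y=1-\lambda/\gamma$ and $x=(q-y)/(1-y)$. Then $z_2=x/(1+L_1)$, so $x>0$. The hypothesis says that $y\ge q/2$, whence $x/(1+x)\le y$. Also $q/\lambda\le1/\gamma$, because $\lambda>sq\gamma$. Therefore
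\[
1+L_1\ge2-\exp(-L_1)=1+x-q/\lambda\ge(1+x)(1-1/\gamma).
\]
It follows that $(\gamma-1)z_2\le\gamma y$, that is, $F_2(Q_3)/a_2=\gamma-(\gamma-1)z_2\ge\lambda$. So $\ell_3=0$.
\end{IEEEproof}

Theorems~\ref{th:low} and~\ref{th:up} combine as follows.

\begin{theorem}\label{th:geo}
If $\gamma\ge c_0(1+\log\lambda)^{24}$, then $\Emin$ exceeds the right side of \eqref{eq:low1} by at most $\log2/(\gamma^2(\gamma-1))$. There is an absolute constant $\gamma_0$ such that, whenever $\gamma\ge\max\{\gamma_0,\ \lambda+\lambda/(1+2\log\lambda)\}$,
\[
\Emin=\frac{\log\lambda}{\gamma}+\frac1{\gamma^2}\log^+\frac{\lambda(1+\log\lambda)}{1+\gamma\log\lambda}.
\]
\end{theorem}

\begin{IEEEproof}
The first claim follows from $\log^+(2\lambda/\gamma)\le L_0+\log2$. In the second case $\lambda<\gamma$, so $L_0=0$. It suffices to choose $\gamma_0$ so that $\gamma\ge c_0(1+\log\gamma)^{24}$ for all $\gamma\ge\gamma_0$.
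\end{IEEEproof}

\subsection{$K=2$}

\begin{theorem}\label{th:two}
Let $s_0>0$, $s=\log a_1\ge s_0$ and $\gamma=N_1/N_2\ge c(s_0/2)(1+s)^{24}$, with $c(\cdot)$ as in Lemma~\ref{lem:key}. Then, for every $a_2>a_1$,
\[
\Emin=N_1\log a_1+N_2\log^+\frac{a_2(1+s)}{a_1(1+s\gamma)} .
\]
\end{theorem}

\begin{IEEEproof}
By \eqref{eq:basic}, $E\ge N_1s$ and $\Psi(Q_2)\ge\log a_2$. Insert the latter in Lemma~\ref{lem:key} with $Q=Q_1$. The two bounds together give the lower bound; the slack $\epsilon$ is removed by continuity, as in Theorem~\ref{th:low}. The upper bound is Lemma~\ref{lem:ach}, since $\ell_1=s$ and $F_1(Q_2)=a_1(1+s\gamma)/(1+s)$.
\end{IEEEproof}

\begin{rmrk}
The earlier converse is not tight in this regime. Take $a_2=1+(a_1-1)\gamma$. Then \eqref{eq:old2} equals $N_1\log a_1$, whereas the second term in Theorem~\ref{th:two} is positive because $a_1-1>s$.
\end{rmrk}

\subsection{Proof of Lemma~\ref{lem:key}}\label{sec:key}

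We attach to the encoder a number $\delta\ge0$, which measures how far its estimation error is from having the structure found in the first layer of Lemma~\ref{lem:ach}. We show that an encoder violating Lemma~\ref{lem:key} would have $\delta>0$, and also $\delta=O((1+s)\gamma^{-1/24})\,\delta$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $s_0$, and $\gamma$ is large in terms of $s_0$. The letters $Z,Z_0$ denote fresh standard Gaussian vectors.

\subsubsection*{Setup}

Rescale so that $Q=1$, and pad $U$ with zeros so that $m\ge n$. Realize the outputs as $Y_t=tU+B_t$, with $B$ a standard Brownian motion, and put $W=B_1$. The function
\[
\mathcal K(t)=tE-\Psi(t)=\KL(Y_t\|B_t)
\]
is nondecreasing, and the lemma is a lower bound on $\mathcal K(\gamma)$. Shrinking $U$ cannot increase $\mathcal K(\gamma)$, so we may assume $D(1)=\exp(-s)$. Finally, rescale $X$ to have variance $\exp(s)$.

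For a function $f$ of $X$, write $\hat f=\E[f|Y_1]$ and $\tilde f=f-\hat f$. The error $e=\tilde X$ has $\|e\|=1$. Expand it in $W$, given $X$:
\[
e=\zeta-\bM W-g .
\]
Here $\zeta$ and the $n\times m$ matrix $\bM$ are functions of $X$, and $g$ collects the degrees at least two. Let $\bA(X)$ be obtained from $\bM$ by replacing its $n$ singular values with ones. Define
\begin{gather*}
r=\frac s{1+s},\qquad q=1-r,\qquad J=qX-\zeta,\\
u=q-\|\zeta\|^2,\qquad v=\|\tilde J\|^2,\qquad\Gamma=\|\bM-\sqrt r\bA\|^2,\qquad\delta=|u|+v+\Gamma+\|g\|^2 .
\end{gather*}
Orthogonality gives
\begin{equation}\label{eq:orth}
\ip eJ=u,\qquad\|\bM\|^2+\|g\|^2=r+u .
\end{equation}

Put $V=X+J/(r\gamma)$ and $S_b=bV+B'_b$, with $B'$ an independent Brownian motion. Conditioning on a point $p=(t,b)$ means conditioning on $(Y_t,S_b)$. Let $e_p=V-\E[V|p]$, and define
\[
\psi=\I(X;Y_t,S_b)-t(E-s)-s,\qquad\Phi=q+rt+b,\qquad w=\psi-\log\Phi .
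\]
Subscripts $t,b$ on $\psi,w,d,\Delta$ denote partial derivatives, where
\[
d=w_b=\|e_p\|^2-1/\Phi,\qquad\Delta=w+\Phi d .
\]
Since $\psi(t,0)=(t-1)s-\mathcal K(t)$, we have $w(1,0)\le0$, and the lemma asserts that $w(\gamma,0)\le0$. \emph{Assume from now on that $w(\gamma,0)>0$.}

\subsubsection*{Step 1: Concavity}

Let $t_1>1$ and $x=rt_1$, and consider the observation $\sqrt x(X+J/x)+Z$. Multiplying it by $\sqrt x/(q+x)$ estimates $X$ with error $(\zeta-\sqrt xZ)/(q+x)$. Its information about $X$ is therefore at least
\[
s-\log\frac{q+x-u}{(q+x)^2}\ge s+\log(q+x)+\frac u{q+x}.
\]
Apply (T1) on the segment joining this observation to $Y_{t_1}$. For $0\le t\le t_1$,
\begin{equation}\label{eq:seg}
\psi(t,0)+\I\big(X;\sqrt{r(t_1-t)}\,(X+J/x)+Z\,\big|\,Y_t\big)\ge\log(q+x)+\frac t{t_1}w(t_1,0)+\Big(1-\frac t{t_1}\Big)\frac u{q+x}.
\end{equation}
At $t=1$, the conditional information is at most $\log\big(q+x+(1-1/t_1)(2u+v/x)\big)$. Linearizing the logarithm gives
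\[
w(t_1,0)\le t_1w(1,0)+\frac{t_1-1}{q+rt_1}\Big(u+\frac v{rt_1}\Big).
\]
Take $t_1=\gamma$, then $t_1\downarrow1$, then general $t_1$. We obtain
\begin{equation}\label{eq:first}
u>-\frac v{r\gamma},\qquad w_t(1,0)\le u+\frac vr,\qquad w(t,0)\le O((t-1)\delta)\quad(t\ge1).
\end{equation}
In particular $\delta>0$. With $\Phi^*=q+r\gamma$ and $\xi=\delta/(r\gamma)$, the case $t_1=\gamma$ of \eqref{eq:seg} also gives
\begin{equation}\label{eq:far}
w\ge-\xi\quad\text{on the line }\Phi=\Phi^* .
\end{equation}

Now let $p\in[1,3]\times[0,1]$, so that $1\le\Phi\le4$. Put $y=\Phi^*-\Phi$, $d^+=1/\Phi+1/y\le2$ and $e_p^+=e_p+Z_0/\sqrt y$. Let $\Lambda(p)$ be the $\KL$ divergence of the law of $e_p^+$, given $p$, from $\mathcal N(0,d^+\bI)$. The entropy of this law is determined by $\psi(t,b+y)-\psi(t,b)$, and we find
\begin{equation}\label{eq:Lam}
0\le\Lambda=w(t,b)-w(t,b+y)+d/d^+\le w+d/d^++\xi,\qquad 1/d^+=\Phi(1-\Phi/\Phi^*).
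\end{equation}

\subsubsection*{Step 2: The error at nearby points}

Put $\epsilon_t=t-1+1/\gamma$. We claim that, on $[1,3]\times[0,1]$,
\begin{equation}\label{eq:rep}
|w|+|d|+\Lambda+\big\|\Phi e_p-(\zeta-\bM B_t-g-B'_b)\big\|^2\lesssim\epsilon_t\delta .
\end{equation}

Let $P_t=\E[\,\cdot\,|X,B_t]$. This projection preserves Hermite degree, sends $W$ to $B_t/t$, and sends functions of $Y_1$ to functions of $Y_t$. Define $\check e_p$ by
\[
\Phi\check e_p=tP_te-(t-1)(\zeta+\tilde J)+\frac{q+rt}{r\gamma}\tilde J-B'_b .
\]
Since $\zeta+\tilde J=qX-\hat J$ and $B'_b=S_b-bV$, the vector $V-\check e_p$ is a function of $(Y_1,Y_t,S_b)$. As $Y_1$ is degraded with respect to $Y_t$, it follows that $\|\check e_p\|^2=\|e_p\|^2+\|\check e_p-e_p\|^2$.

We have $\Phi\check e_p=x_t+O(\epsilon_t)\tilde J-B'_b$, where $x_t=\zeta-\bM B_t-tP_tg$. By \eqref{eq:orth},
\begin{align*}
\|x_t\|^2&=q+rt+(t-1)u-t\|g-P_tg\|^2+t(t-1)\|P_tg\|^2,\\
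\ip{x_t}{\tilde J}&=\ip{e+g-tP_tg}{\tilde J}=O(\delta).
\end{align*}
Hence
\[
d+\|\check e_p-e_p\|^2+t\Phi^{-2}\|g-P_tg\|^2\le O(\epsilon_t\delta).
\]
Integrating $d$ in $b$ and using \eqref{eq:first} gives $w\le O(\epsilon_t\delta)$. Then \eqref{eq:Lam} bounds both $w$ and $d$ from below by $-O(\epsilon_t\delta)$, and bounds $\Lambda$ from above. The two squared norms in the last display are therefore $O(\epsilon_t\delta)$, which proves \eqref{eq:rep}.

We record two consequences. The first uses $\E[\zeta-\bM B_t-g-B'_b\,|\,X,W]=e$, and the second uses \eqref{eq:Lam}:
\begin{equation}\label{eq:cons}
\Phi\ip{e_p}{J}=\Phi\ip{e_p}{\tilde J}=u+O(\sqrt{\epsilon_t}\,\delta),\qquad0\le\Lambda\le\Delta+O(\delta/\gamma).
\end{equation}

\subsubsection*{Step 3: The posterior remains nearly Gaussian for a short time}

Put $h=\gamma^{-2/3}$. We improve the bound $O(h\delta)$ of \eqref{eq:rep} to
\begin{equation}\label{eq:short}
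\Delta(t,0)\le O(\delta/\gamma)\qquad(1\le t\le1+h).
\end{equation}

Fix such a $t$ and let $p=(t,0)$. Set
\[
\omega=8h,\qquad\varrho=1-\omega\Phi,\qquad\kappa=1-\omega q,\qquad\tau=\frac\omega\kappa-\frac1{r\gamma},\qquad\varsigma=\omega(1+\kappa).
\]
Note that $1-\kappa^2=q\varsigma$. Let $m_t=\E[V+\tau J|Y_t]$ and $T=m_t+Z/\sqrt\Phi$. Let $\mathsf h$ be $\frac2n$ times differential entropy, and put $\mathcal H=\mathsf h(T)-\mathsf h(X)$.

Applying (T2) conditionally on $T$, and using $\mathcal K(1)\ge0$, gives $t\,\I(T;Y_1)\le\I(T;Y_t)+\mathcal K(t)$. Here
\[
\I(T;Y_t)=\mathcal H+s+\log\Phi,\qquad\I(T;Y_1)\ge\mathcal H+s-\log\big(1/\Phi+\|m_t-m_1\|^2\big).
\]
The quantity $\|m_t-m_1\|^2$ is the decrease in the MMSE of $V+\tau J$ between times $1$ and $t$. By \eqref{eq:cons}, and since $\tau=O(h)$ and $h^{3/2}=1/\gamma$, it equals $1-1/\Phi-d+O(\delta/\gamma)$. Consequently $w+td\le-(t-1)\mathcal H+O(\delta/\gamma)$. As $(t-\Phi)d=O(h^2\delta)$,
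\begin{equation}\label{eq:DH}
\Delta\le-(t-1)\mathcal H+O(\delta/\gamma).
\end{equation}

To bound $\mathcal H$, we realize the law of $T$ in another way. Apply (T3) conditionally on $Y_t$. It gives $\Xi=e_p^++\varepsilon\sim\mathcal N(0,d^+\bI)$, independent of $Y_t$, with
\begin{equation}\label{eq:couple}
\|\varepsilon\|^2\le2\Lambda,\qquad\E[\varepsilon|Y_t]=0,\qquad2\ip{e_p^+}{\varepsilon}=-d-\|\varepsilon\|^2 .
\end{equation}
Take $T=m_t+\varrho\,\Xi+\sigma Z$, where $\sigma^2=1/\Phi-\varrho^2d^+\ge\omega$. Define
\begin{gather*}
J_t=J-\E[J|Y_t],\qquad R=\Phi e_p-\zeta+\sqrt r\bA B_t,\\
\Theta=\omega\sqrt r\bA B_t+\varrho Z_0/\sqrt y,\qquad f=\varrho\varepsilon-\tau J_t-\omega R .
\end{gather*}
Substitution gives
\[
T=(X-\varsigma\zeta)/\kappa+\Theta+f+\sigma Z .
\]
Since $\bA$ has orthonormal rows, $\Theta$ is white Gaussian and independent of $X$. Its variance is $\varsigma_0=\varsigma-\sigma^2$. We also have $\|J_t\|^2\le v$, $\|R\|^2\lesssim\delta$ by \eqref{eq:rep}, and $\|f\|^2\le4\Lambda+O(h^2\delta)$.

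Write $\mathcal H=\mathsf h(T|X)-\mathsf h(X|T)$. Bound $\mathsf h(X|T)$ by maximum entropy. Bound $\mathsf h(T|X)\ge\mathsf h(\sigma Z)+\I(\Theta;T|X)$ by the rate-distortion inequality for $\Theta$. The two mean square errors we use are
\begin{align*}
\|X-\kappa T\|^2&=\varsigma\Big[1-\varsigma u-2\kappa\ip\zeta f+\frac{\kappa^2}\varsigma\big(2\ip\Theta f+\|f\|^2\big)\Big],\\
\Big\|\Theta-\frac{\varsigma_0}\varsigma(\Theta+f+\sigma Z)\Big\|^2&=\frac{\varsigma_0\sigma^2}\varsigma\Big[1-\frac2\varsigma\ip\Theta f+\frac{\varsigma_0}{\varsigma\sigma^2}\|f\|^2\Big].
\end{align*}
So $-\mathcal H$ is at most the sum of the logarithms of the two brackets. By $\log x\le x-1$,
\begin{equation}\label{eq:H}
\mathcal H\ge\varsigma u+2\ip{\kappa\zeta+q\Theta}{f}-\|f\|^2/\sigma^2 .
\end{equation}

It remains to bound the inner product. Since $\zeta=qV-(1+\frac q{r\gamma})J$,
\begin{align*}
\kappa\zeta+q\Theta&=\zeta-q\omega(\zeta-\sqrt r\bA B_t)+q\varrho Z_0/\sqrt y\\
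&=q\varrho\,e_p^++q\omega R-\big(1+\tfrac q{r\gamma}\big)J_t+(\text{a function of }Y_t).
\end{align*}
By the second form, \eqref{eq:rep}, \eqref{eq:cons} and \eqref{eq:couple}, its inner product with $\varepsilon$ is $O(\sqrt h\,\delta)$, and that with $J_t$ is $O(\delta)$. For $R$ we use the first form. The vector $Z_0$ is independent of $R$, and
\begin{align*}
\ip\zeta R&=q\Phi\|e_p\|^2-\big(1+\tfrac q{r\gamma}\big)\Phi\ip{e_p}J-(q-u)=O(\delta),\\
2\ip{\zeta-\sqrt r\bA B_t}{R}&=\Phi^2\|e_p\|^2-(\Phi-u)-\|R\|^2=O(\delta).
\end{align*}
Thus \eqref{eq:H} gives $-\mathcal H\le\Lambda/(2h)+O(\sqrt h\,\delta)$. By \eqref{eq:DH} and \eqref{eq:cons},
\[
\Delta\le\Lambda/2+O(\delta/\gamma)\le\Delta/2+O(\delta/\gamma),
\]
which is \eqref{eq:short}.

\subsubsection*{Step 4: A point after which estimation is nearly linear}

Let $p\in[1,3]\times[0,1]$. Write $\bC=\Cov(V|p)$, $\bC_{UU}=\Cov(U|p)$ and $\bC_{UV}=\Cov(U,V|p)$. Let $\bL=\bC_{UV}\bC^{+}$ be the posterior regression matrix, where $\bC^+$ is the pseudo-inverse. Define
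\[
\bH=\bC^{1/2}\bL^T\bL\bC^{1/2},\qquad\nu=\psi_t-\Tr\bH,\qquad\mathcal A=\|\Phi\bC-\bI\|^2,\qquad\mathcal V=-w_{tt}+2rw_{tb}-r^2w_{bb}.
\]
Then $\ip\bH\bC=\|\bC_{UV}\|^2$, and $\|\bH\|=\|\bL\bC\bL^T\|\le\|\bC_{UU}\|$. By (T1), $\|\bC\|^2=\Phi^{-2}-d_b$ and $\|\bC_{UV}\|^2=r\Phi^{-2}-d_t$. Expanding, we get
\begin{gather}
\mathcal A=-\Phi\Delta_b,\qquad\|\bH-r\bC\|^2\le\|\bC_{UU}\|^2-2r\|\bC_{UV}\|^2+r^2\|\bC\|^2=\mathcal V,\nonumber\\
\nu=\Delta_t+\ip{\bH-\tfrac r\Phi\bI}{\Phi\bC-\bI}\le\Delta_t+\mathcal A+\sqrt{\mathcal A\mathcal V}.\label{eq:nu}
\end{gather}
So $\Delta$ is nonincreasing in $b$. By \eqref{eq:cons} and \eqref{eq:short},
\begin{equation}\label{eq:strip}
|\Delta|+\Lambda+\int_0^1\mathcal A\,db\lesssim\delta/\gamma\qquad\text{on }[1,1+h]\times[0,1].
\end{equation}

Let $\Omega=[1+h/2,1+h]\times[0,1]$. Let $\chi(t)$ be the piecewise linear function that vanishes at $1$ and $3$ and equals one on $[1+h/2,2]$. Integrate each of the three terms of $\chi\mathcal V$ by parts over $[1,3]\times[0,1]$. Only values of $w$ and $d$ remain, and the slope $2/h$ multiplies only values of size $O(h\delta)$. Hence \eqref{eq:rep} gives $\iint\chi\mathcal V\lesssim\delta$. As $\mathcal V\ge0$, its average over $\Omega$ is $O(\delta/h)$.

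Put $\mu=\gamma^{-1/12}$ and $y'=y-r\mu$. For $p\in[1,1+h]\times[0,1]$, consider the further observations
\[
Y'=\sqrt\mu\,U+W',\qquad S'=\sqrt{y'}\,V+Z,\qquad\text{where }W'=(B_{t+\mu}-B_t)/\sqrt\mu .
\]
They lead from $p$ to a point on the line $\Phi=\Phi^*$. Let $\mathcal G(p)\ge0$ be the $\KL$ divergence of their joint law, given $p$, from the Gaussian law with the same conditional mean and covariance.

Split $U$ into its regression on $V$ and a residual. Use $\log\det(\bI+\bT+\bT')\le\log\det(\bI+\bT)+\operatorname{trace}\bT'$ for $\bT,\bT'\succeq0$. The regression part of the covariance has the same nonzero eigenvalues as the $n\times n$ matrix $\mu\bH+y'\bC$. The residual has normalized trace $\nu+E-s$. Therefore
\[
\psi(t+\mu,b+y')-\psi(t,b)\le\log\big(1+\mu\Tr\bH+y'\Tr\bC\big)+\mu\nu-\mathcal G .
\]
With $\theta=\Phi/\Phi^*$, the argument of the logarithm is $1/\theta+yd+\mu(w_t-\nu-rd)$. Linearize at $1/\theta$, and use \eqref{eq:far}, \eqref{eq:rep} and \eqref{eq:strip}:
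\begin{equation}\label{eq:G}
0\le\mathcal G\le\mu\big[(1-\theta)\nu+\theta w_t\big]+O(\delta/\gamma).
\end{equation}

Insert \eqref{eq:nu} and average over $\Omega$. After integration by parts, $(1-\theta)\Delta_t+\theta w_t$ has average $O(\delta/(h\gamma))$. By Cauchy--Schwarz, $\mathcal A+\sqrt{\mathcal A\mathcal V}$ has average $O(\delta/\sqrt{h\gamma})=O(\mu^2\delta)$. Since $\mathcal A$ itself has average $O(\delta/\gamma)$, there is a point $p\in\Omega$ with
\begin{equation}\label{eq:good}
\mathcal G(p)+\mathcal A(p)\lesssim\mu^3\delta .
\end{equation}

\subsubsection*{Step 5: The error $e$ is nearly affine in the noise}

Fix this point $p$. Let $V_*=\E[V|p,Y']$. Let $V_{\rm lin}$ be the best estimate of $V$ that is affine in $Y'$ given $p$, with gain $\mathbf K$ and conditional error covariance $\bC_{\rm lin}$. Then $\bC_{\rm lin}\preceq\bC$ and $\mathbf K\mathbf K^T\preceq\bC$.

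Apply the chain rule to $\mathcal G$ and keep the term for $S'$ given $Y'$. The relative entropy of a law from $\mathcal N(x,\bT)$ is at least half the squared $\bT^{-1}$-distance between the means. So $x=V_*-V_{\rm lin}$ satisfies
\[
\ip{x}{(\bC+\bI/y')^{-1}x}\le\ip{x}{(\bC_{\rm lin}+\bI/y')^{-1}x}\le\mathcal G .
\]
Let $\Pi$ project on the eigenspaces of $\bC$ with eigenvalue above $2$. Then $\Tr\Pi\bC\le2\mathcal A$. Since $\E[xx^T|p]\preceq\bC$, we conclude from \eqref{eq:good} that
\begin{equation}\label{eq:lin}
\|V_*-V_{\rm lin}\|^2\le3\mathcal G+2\mathcal A\lesssim\mu^3\delta .
\end{equation}

Given $(X,B')$, the vector $V_*$ is a function of $B_{t+\mu}$. Expand it as $V_0+\bM_*B_{t+\mu}+g_*$, with $g_*$ of degree at least two. By (T4), a fraction at least $(\mu/(t+\mu))^2$ of $\|g_*\|^2$ lies in degree at least two in $W'$. But $V_{\rm lin}$ is affine in $W'$, so \eqref{eq:lin} gives $\|g_*\|^2\lesssim\mu\delta$.

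Now compare Hermite components in \eqref{eq:rep} at the point $(t+\mu,b)$, where the error is $V-V_*$. With $\Phi'=\Phi(t+\mu,b)$, this gives $\|\Phi'g_*-g\|^2+\|\Phi'\bM_*-\bM\|^2\lesssim\mu\delta$. In particular $\|g\|^2\lesssim\mu\delta$.

Comparing the coefficients of $W'$ in \eqref{eq:lin} gives $\|\sqrt\mu\,\bM_*-\E[\mathbf K|X,B']\|^2\lesssim\mu^3\delta$. Also $\|\Pi\mathbf K\|^2\le2\mathcal A$, and $(\bI-\Pi)\mathbf K$ has operator norm at most $\sqrt2$. Hence $\bM$ is within squared distance $O(\mu\delta)$ of a matrix of operator norm at most $6/\sqrt\mu$.

Let $\bG(X)$ be $\bM$ with all singular values above $12/\sqrt\mu$ replaced by zero. The squared distance of a matrix from the operator-norm ball of radius $\ell$ is $\sum_i(\sigma_i-\ell)_+^2$, where $\sigma_i$ are its singular values. It follows that
\begin{equation}\label{eq:aff}
\|g\|^2+\|\bM-\bG\|^2\lesssim\mu\delta .
\end{equation}
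Put $\bS=\bG\bG^T=\bG\bM^T$ and $\Gamma_1=\|\bS-r\bI\|^2$. By \eqref{eq:orth} and a comparison of singular values,
\begin{equation}\label{eq:Sig}
\Tr\bS=r+u+O(\mu\delta),\qquad\Gamma\le\Gamma_1/r+O(\mu\delta),\qquad\Gamma_1\lesssim\delta/\mu .
\end{equation}

\subsubsection*{Step 6: The estimate of $U$ is sensitive to the noise}

Let $\bR W$ be the degree-one component of $\hat U$ given $X$. We prove
\begin{gather}
\|\bR\|^2\ge r^2+2ru+\max(v,\Gamma_1)-O(\sqrt\mu\,\delta),\label{eq:Rlow}\\
w_t(1,0)\ge u-O(\mu\delta).\label{eq:wlow}
\end{gather}

Let $X^\circ$ be a conditionally independent copy of $X$ given $Y_1$, and mark quantities evaluated at $(X^\circ,Y_1)$ by $\circ$. Gaussian integration by parts and (T1) give, for bounded $\bT=\bT(X)$ and $f\in\{X,J,U\}$,
\begin{equation}\label{eq:stein}
\ip{\hat f}{\bT W}=\ip{\tilde f^\circ}{\bT\tilde U^\circ}.
\end{equation}

Next let $x$ be $e^\circ$ or $\tilde V^\circ$. By (T3) and \eqref{eq:strip} at $(1,0)$, the vector $x+Z_0/\sqrt y$ is within distance $O(\sqrt{\delta/\gamma})$ of an $\mathcal N(0,(1+1/y)\bI)$ vector independent of $(X,Y_1)$. Expand the quadratic form about that vector. For symmetric $\bT(X)$ of operator norm at most $\ell$, this gives
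\begin{equation}\label{eq:iso}
|\ip{x}{\bT x}-\Tr\bT|\lesssim\|\bT\|\sqrt{\delta/\gamma}+\ell\,\delta/\gamma .
\end{equation}

Put $\phi=\bG\tilde U^\circ-re^\circ$. By \eqref{eq:stein}, $\ip{e^\circ}{\bG\tilde U^\circ}=\Tr\bS$ and $\ip{\bR}{\bG^T\bG}=\|\bG\tilde U^\circ\|^2$. Hence
\begin{equation}\label{eq:Rphi}
\|\bR\|^2\ge2\|\bG\tilde U^\circ\|^2-\|\bS\|^2=2r\Tr\bS-r^2+2\|\phi\|^2-\Gamma_1 .
\end{equation}

We bound $\|\phi\|$ from below in two ways. First, test $\phi$ against $(\bS-r\bI)e^\circ$:
\[
\|\phi\|^2\ge2\ip{\bS}{\bS-r\bI}-\ip{e^\circ}{(\bS^2-r^2\bI)e^\circ}\ge\Gamma_1-O(\mu\delta).
\]
The last step is \eqref{eq:iso}, with $\|\bS^2-r^2\bI\|\lesssim\mu^{-3/2}\sqrt\delta$ and $\ell\lesssim\mu^{-2}$. Second, take the inner product of $J=qX-e-\bM W-g$ with $\tilde J$. By \eqref{eq:stein},
\begin{equation}\label{eq:v}
v=\ip{\tilde J^\circ}{\phi}-\ip{\tilde J}{(\bM-\bG)W+g}.
\end{equation}
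By \eqref{eq:aff}, $\sqrt v\le\|\phi\|+O(\sqrt{\mu\delta})$, so $\|\phi\|^2\ge v-O(\sqrt\mu\,\delta)$. These two bounds, together with \eqref{eq:Sig} and \eqref{eq:Rphi}, prove \eqref{eq:Rlow}.

For \eqref{eq:wlow}, work at the point $(1,0)$. There \eqref{eq:G} gives $w_t\ge(1-\theta)(\Tr\bH-r)-O(\mu\delta)$. Moreover,
\[
\Tr\bH=\|\bL\tilde V^\circ\|^2\ge2\ip{\tilde V^\circ}{\bG\tilde U^\circ}-\ip{\tilde V^\circ}{\bS\tilde V^\circ}.
\]
The first inner product is $\Tr\bS+O(\delta/\gamma)$, because $\ip{\tilde J^\circ}{\bG\tilde U^\circ}=O(\delta)$ by \eqref{eq:v}. The second is $\Tr\bS+O(\mu\delta)$, by $\|\tilde V\|^2=1+O(\delta/\gamma)$ and \eqref{eq:iso} with $\bT=\bS-r\bI$. Now \eqref{eq:Sig} gives \eqref{eq:wlow}.

\subsubsection*{Step 7: Sensitivity costs energy}

For $1\le t\le\gamma$, let $\eta(t)=\|\E[U|Y_t]\|^2$ and $k(t)=t/(q+rt)$. By (T1),
\[
\eta(t)=s-\psi_t(t,0)=sr\,k(t)-w_t(t,0).
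\]
We have $\ip{\E[U|Y_t]}{P_t\hat U}=\eta(1)$, and (T4) gives $\|P_t\hat U\|^2\le\eta(1)-(1-1/t)\|\bR\|^2$. Expanding $\|\E[U|Y_t]-kP_t\hat U\|^2\ge0$ yields
\[
\eta(t)\ge k(2-k)\,\eta(1)+k^2(1-1/t)\|\bR\|^2 .
\]
Since $sq=r$, we have the identity $srk=k(2-k)sr+k^2(1-1/t)r^2$. Subtracting it,
\[
k^2(1-1/t)\big(\|\bR\|^2-r^2\big)\le k(2-k)\,w_t(1,0)-w_t(t,0).
\]

Integrate over $[1,\gamma]$. The last term contributes $w(1,0)-w(\gamma,0)<0$, and $k=1/r+O(1/t)$. Therefore
\[
\|\bR\|^2-r^2\le\Big(2r-1+O\Big(\frac{\log\gamma}\gamma\Big)\Big)w_t(1,0).
\]
By \eqref{eq:first} and \eqref{eq:wlow}, $u-O(\mu\delta)\le w_t(1,0)\le u+v/r$. Since $2r-1\le r^2$, the right side is at most $(2r-1)u+rv+O(\mu\delta)$, whatever the sign of $2r-1$. Comparison with \eqref{eq:Rlow} gives
\[
u+q\max(v,\Gamma_1)\le O(\sqrt\mu\,\delta).
\]

By \eqref{eq:first}, $u\ge-O(\delta/\gamma)$. Hence $|u|+v+\Gamma_1\lesssim\sqrt\mu\,\delta/q$. Together with \eqref{eq:aff} and \eqref{eq:Sig}, this gives
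\[
\delta\lesssim(1+s)\,\gamma^{-1/24}\,\delta .
\]
If $c(s_0)$ is large enough, this contradicts $0<\delta<\infty$. So $w(\gamma,0)\le0$, and Lemma~\ref{lem:key} is proved.\hfill$\blacksquare$

\section{Conclusions and Future Work}

When the two noise levels are separated as in Theorem~\ref{th:two}, the least energy of a two-step staircase is attained by sending quantization errors in analog form, in positions that identify the quantization indices. The same scheme is optimal for the geometric staircases in the second part of Theorem~\ref{th:geo}. It is within $O(\gamma^{-3})$ of optimal for those in the first part.

Two questions remain. The exponent $24$ and the constant in the separation condition come from our estimates, and we do not know the smallest ratio $N_1/N_2$ for which the formula holds. We also do not determine the exact energy when the recursion \eqref{eq:rec} uses three or more layers.

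\end{document}
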